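# WORD-OF-MOUTH LEARNING WITH MANY PRODUCTS

Claude

*Autonomous unpublished manuscript*

This paper extends Ellison and Fudenberg's classification of word-of-mouth learning from two products to many. We keep their decision rule and normal idiosyncratic noise, and allow general common shocks subject to three regularity conditions. We prove that the boundaries between their three regimes are curves, a point they left open. If the shocks are independent across products and dates, the products are ranked by stochastic dominance, and at most a tenth of the players reconsider each period, then the classification holds for every number of products and every sample size. With correlated Markov shocks and a best product, it holds for up to $K^*-1$ products, where $K^*$ is an explicit function of inertia and sample size. When $K^*\ge2$, it can fail with more than $K^*$ products.

## I. INTRODUCTION

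A consumer who asks her friends about restaurants usually hears about more than two. A good but little-known product must therefore look better than the most impressive of several rivals, and that rival may change from one period to the next. Success against each competitor separately need not carry over to the market as a whole.

This paper asks when it does, in the model of Ellison and Fudenberg [1995]. Each period a fraction $\alpha$ of the players consult $N$ others and adopt the product with the highest average payoff in their sample. For two products and an i.i.d. two-point common shock, Theorem 2 of that paper distinguishes three outcomes: herding on either product, efficient learning of the better one, and lasting diversity. Its authors found numerically, but did not prove, that these regimes are separated by two curves $\underline N(\alpha)$ and $\overline N(\alpha)$.

We first prove that the curves exist, for a much wider class of shocks. Our main result then extends the classification to $K$ products, including the cases in which $N$ lies on a curve. Under the regularity conditions of Section II, it holds for all $K$ and $N$ if $\alpha\le1/10$ and the common shocks are independent across products and dates and ranked by stochastic dominance. The thresholds are then those of the two best products, so adding inferior products never changes the regime.

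With correlated shocks, the number of products can matter. The relevant quantity is

$$K^*=1+\frac{\log(1+\alpha N)}{-\log(1-\alpha)},$$

which tends to $N+1$ as $\alpha\to0$. If there is a best product and $K\le K^*-1$, the classification holds for every shock process we consider. If $K>K^*\ge2$, there are serially correlated shocks under which the best product would surely drive out any one rival, yet dies out with positive probability against all of them.

Other work on learning from samples concerns the choice of imitation rule [Schlag 1998] or Bayesian players [Banerjee and Fudenberg 2004; Wolitzky 2018]. The closest mathematical work is on random dynamical systems. Gharaei and Homburg [2017] describe random iterations of two increasing interval diffeomorphisms, including neutral endpoints, but their methods are one-dimensional. In ecology, the use of growth rates of rare types in Chesson [1982] has developed into general criteria for persistence and extinction [Schreiber, Benaïm, and Atchadé 2011; Hening and Nguyen 2018; Benaïm and Schreiber 2019]. These criteria involve growth rates against all stationary mixtures of the other types. Such mixtures are rarely known, as Guillin, Personne, and Strickler [2019] note in their study of a Moran model.

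We take the logic of invasion from this literature. Our contribution is a set of inequalities that control the best product's growth against every mixture using two-product comparisons alone, together with an example showing where such comparisons stop working.

Section III studies lock-on, Section IV derives the thresholds, Section V proves the classification, and Section VI gives the example.

## II. THE MODEL

There are $K\ge2$ products and a continuum of players. The state $x_t$ is the vector of market shares, and all initial shares are positive. We write $e_i$ for the monopoly of product $i$, and $x(S)$ for the total share of a set $S$.

A user of product $i$ at date $t$ receives $\theta_{i,t}$ plus an independent normal shock, whose mean is zero and whose variance we normalize to one. The common shocks are $\theta_t=\theta(\omega_t)\in\mathbb R^K$, where $\omega_t$ is a Markov chain with kernel $\Pi$ and stationary distribution $\nu$. Unless a date is indicated, $\theta$ has its stationary distribution. We maintain three assumptions.

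ASSUMPTION 1. There is a $\delta>0$ with $\Pi(\omega,\cdot)\ge\delta\nu$ for every $\omega$.

ASSUMPTION 2. For $i\ne j$, the difference $\theta_i-\theta_j$ is not almost surely constant.

ASSUMPTION 3. For any product $i$, set $S$ of other products, and number $d$, if each of the events $\{\theta_i-\theta_j>d\}$, $j\in S$, has positive probability, then so does their intersection.

The first allows all i.i.d. shocks and all finite chains with positive transition probabilities. The third lets a product have a good period against several rivals at once. It is automatic if $K=2$, if the components of $\theta$ are independent, or if $\theta$ has full support. No moment conditions are needed.

Each period a random fraction $\alpha\in(0,1)$ of the players reconsider. Each of them pools her own payoff with those of $N\ge1$ randomly drawn others, giving $n=N+1$ observations. Among the products observed, she chooses the one with the highest average.

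Let $W_i(k,\theta)$ be the probability that she chooses $i$ when the numbers of observations are $k=(k_1,\dots,k_K)$. Factoring $x_i$ out of the multinomial probabilities gives

$$x_{i,t+1}=x_{i,t}\,\gamma_i(x_t,\theta_{t+1}),\qquad 
\gamma_i(x,\theta)=1-\alpha+\alpha n\,E_k\frac{W_i(k+e_i,\theta)}{k_i+1},\tag{1}$$

where $k$ is multinomial $(N,x)$. This defines $\gamma_i$ even when $x_i=0$. It is a polynomial in $x$ with bounded coefficients and values in $[1-\alpha,1+\alpha N]$. Hence $\log\gamma_i$ is bounded and Lipschitz in $x$, uniformly in $\theta$.

It is convenient to put

$$u=\log(1+\alpha N),\qquad \ell=-\log(1-\alpha),\qquad \beta=\frac{\alpha n}{1-\alpha}.$$

Then $K^*=1+u/\ell$ and $\log(1+\beta)=K^*\ell$. The number $K^*$ increases in $N$. It decreases in $\alpha$, because $u/\alpha$ decreases and $\ell/\alpha$ increases.

We call product 1 *best* if $\theta_1-\theta_j$ weakly first-order stochastically dominates $\theta_j-\theta_1$ for every $j$. In Ellison and Fudenberg's model this says that it is ahead with probability $p\ge\frac12$.

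Throughout, $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$. By *association* we mean Chebyshev's inequality that nondecreasing functions of one random variable are nonnegatively correlated.

## III. LOCK-ON TO A SINGLE PRODUCT

One observation of $j$ beats the average of $N$ observations of $i$ with probability

$$q_{ji}=\Phi\big((\theta_j-\theta_i)\sqrt{N/n}\big).$$

The rate at which $j$ invades a monopoly of $i$ is therefore

$$\lambda_{ji}=E\log\gamma_j(e_i,\theta)=E\log(1-\alpha+\alpha nq_{ji})=E\log(1+\beta q_{ji})-\ell.$$

Call product $i$ *stable* if $\lambda_{ji}<0$ for all $j\ne i$. Since $\log(1+\beta q)>qK^*\ell$ for $0<q<1$, and $q_{ij}+q_{ji}=1$, we have

$$\lambda_{ji}<0\ \Rightarrow\ Eq_{ji}<1/K^*,\qquad\text{and}\qquad \lambda_{ij}+\lambda_{ji}>(K^*-2)\ell.\tag{2}$$

The numbers $q_{ji}$ describe very special samples. Our first lemma shows that they also bound the choice probabilities in other samples.

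LEMMA 1. Fix $\theta$, a product $i$, and a sample of size $n$.

(a) If $k_i=1$, then $W_i(k,\theta)\ge\frac12\prod_{j\ne i,\ k_j\ge1}(1-q_{ji})$.

(b) Suppose the sample has $h$ users of $i$, where $1\le h\le N$, and the rest are drawn independently from a distribution $y$ on the other products. Let $s=\sum_jy_jq_{ji}$. Then $i$ is chosen with probability at least

$$\frac{\sqrt{h(2N-h)}}{N}(1-s)^{n-h}.$$

If $s\le1/n$, this is at least $(1-s)h/N$.

LEMMA 2.

(a) If $i$ is stable, then $x_t\to e_i$ with positive probability.

(b) Partition the products other than $i$ into sets $S$ and $R$, possibly empty, with $\lambda_{ji}<0$ for all $j\in S$. Then $x_t\to e_i$ almost surely on the event that $x_t(R)\to0$ and $\limsup x_{i,t}>0$.

(c) Almost surely, if $x_t$ converges, its limit is the monopoly of a stable product.

*Remark.* The proofs are in Appendix 1. Parts (a) and (b) of Lemma 2 follow Ellison and Fudenberg's plan: a run of good periods takes the state near a monopoly, where the rivals' log shares drift downward. Lemma 1(b) ensures that a good period raises a product's share however the rest of the market is divided. Lemma 2 leaves open whether a stable product can disappear.

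## IV. CRITICAL SAMPLE SIZES

A larger sample makes a rare product better known, but also makes its shortcomings easier to detect. The next result shows that these two effects produce a single threshold.

THEOREM 1. For $j\ne i$, regard $\lambda_{ji}$ as a function of real $N>0$. Then $\lambda_{ji}/\log(1+\alpha N)$ is strictly increasing in $N$ and has a unique zero $N_{ji}(\alpha)\in(0,\infty)$. This zero is continuous and strictly increasing in $\alpha$.

*Proof.* We first show that

$$z\phi(z)\ge2\Phi(z)\log\Phi(z).\tag{3}$$

This is clear for $z\ge0$. For $v>0$, put $m(v)=\phi(v)/\Phi(-v)$. The function $v/m(v)=\int_0^\infty e^{-r-r^2/(2v^2)}dr$ is increasing. Hence $-\log\Phi(-v)\ge\int_0^vm(r)\,dr\ge vm(v)/2$, which is (3) at $z=-v$.

Fix $\theta$, and write $q=q_{ji}=\Phi(z)$ and $\gamma=1-\alpha+\alpha nq$. By (3),

$$\frac{\partial\gamma}{\partial N}=\alpha q+\frac{\alpha z\phi(z)}{2N}\ge\frac\alpha Nq(N+\log q).$$

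Let $b=(1+\alpha N)u/N$, so that $0<b\le\alpha n$. The derivative of $(\log\gamma)/u$ is positive provided that

$$\gamma\log\gamma<bq(N+\log q).\tag{4}$$

If $nq\ge1$, convexity of $v\log v$ on $[1,1+\alpha N]$ gives $\gamma\log\gamma\le b(nq-1)$. Then (4) follows from $q-1<q\log q$. If $nq<1$, convexity gives $\gamma\log\gamma\le\alpha nq\log(nq)\le bq\log(nq)$. Then (4) follows from $\log n<N$. Taking expectations proves the first claim.

As $N\to0$, $\lambda_{ji}\to\log(1-\alpha/2)<0$. As $N\to\infty$, $\lambda_{ji}\to\infty$ by Fatou's lemma. Thus there is exactly one change of sign. Its location is continuous in $\alpha$ because $\lambda_{ji}$ is jointly continuous.

Finally, $\lambda_{ji}$ vanishes at $\alpha=0$ and is strictly concave in $\alpha$ by Assumption 2. If it is zero at some $\alpha>0$, it is negative at every larger $\alpha$. Hence $N_{ji}$ is strictly increasing. QED

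It follows that product $i$ is stable exactly when $N<N_i\equiv\min_{j\ne i}N_{ji}$. Define

$$\overline N=N_1,\qquad \underline N=\max_{i\ne1}N_i.$$

In Ellison and Fudenberg's model and notation, $\lambda_{21}=0$ is the equation $Q(\alpha,N)=(1-p)/p$, and $\lambda_{12}=0$ is $Q(\alpha,N)=p/(1-p)$. Theorem 1 therefore proves that the boundaries in their Figure III are increasing curves for all parameter values.

## V. HERDING, EFFICIENT LEARNING, AND DIVERSITY

THEOREM 2. Suppose that Assumptions 1–3 hold, that product 1 is best, and that at least one of the following conditions is met.

(A) $K=2$.

(B) The shocks are independent across dates and products, $\theta_i$ weakly first-order stochastically dominates $\theta_j$ whenever $i<j$, and either $\alpha\le1/10$ or $N=1$.

(C) The shocks are independent across dates, $\alpha\le1/10$, and $2\le N\le30$.

(D) $K\le K^*-1$.

Then exactly one of the following cases applies, from every initial condition with positive shares.

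(i) If $N<\underline N$, there is herding. The state converges almost surely to a monopoly. Product $i$ obtains it with positive probability exactly when $N<N_i$, which is true of product 1 and at least one other.

(ii) If $\underline N\le N<\overline N$, there is efficient learning: $x_t\to e_1$ almost surely.

(iii) If $N\ge\overline N$, there is diversity: almost surely $x_t$ has no limit.

Under (B), moreover, $\underline N=N_{12}$ and $\overline N=N_{21}$.

Condition (A) contains Ellison and Fudenberg's Theorem 2, and adds general shock distributions, serial correlation, and the boundary cases. Conditions (B) and (C) place no bound on $K$. The main step is to show that a stable best product survives.

LEMMA 3. Suppose product 1 is best and stable. If (C) or (D) holds, or (B) holds with $N\ge2$, then $\operatorname{Prob}(x_{1,t}\to0)=0$.

*Proof.* When $x_1=0$, write $\gamma_1(x,\theta)=(1-\alpha)(1+\beta W)$, where $W=E_kW_1(k+e_1,\theta)$.

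*Condition (D).* Lemma 1(a) gives $2W+\sum_{j\ne1}q_{j1}\ge1$. Therefore

$$(1+\beta W)^2\prod_{j\ne1}(1+\beta q_{j1})\ge1+\beta.$$

Taking logarithms, for every $\theta$ and every $x$ with $x_1=0$,

$$2\log\gamma_1(x,\theta)+\sum_{j\ne1}\log\gamma_j(e_1,\theta)\ge(K^*-K-1)\ell\ge0.$$

The sum does not depend on $x$. On the event $x_{1,t}\to0$, the Lipschitz property and the strong law thus give

$$\liminf t^{-1}\log x_{1,t}\ge-\tfrac12\sum_{j\ne1}\lambda_{j1}>0$$

almost surely. This is impossible for a market share.

*Condition (C).* Put $r_i(x)=E\log\gamma_i(x,\theta)$. With shocks independent across dates, the strong law for bounded martingale differences gives

$$\log x_{i,t}=\sum_{\tau<t}r_i(x_\tau)+o(t).\tag{5}$$

Fix $x$ with $x_1=0$, and let $s=\sum_{j\ne1}x_jq_{j1}$. By (2), $Es<1/K^*$. The product in Lemma 1(a) is at least $\prod_{j\ne1}(1-q_{j1})^{k_j}$, whose mean over samples is $(1-s)^N$. Combining this with Lemma 1(b) for $h=1$ yields

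$$W\ge w(1-s)^N,\qquad w=\max\{1/2,\ \sqrt{2N-1}/N\}.$$

The function $v\mapsto\log(1+\beta wv^N)$ is convex on $[0,1]$, since $\beta w\le n/9\le N-1$. By Jensen's inequality, $r_1(x)>0$ provided that

$$nw(1-1/K^*)^N\ge1.\tag{6}$$

Because $K^*$ decreases in $\alpha$, it suffices to check (6) at $\alpha=1/10$. For $N=2,\dots,7$, its left side exceeds $1.04$, $1.08$, $1.11$, $1.13$, $1.14$, and $1.15$, respectively. For $8\le N\le30$, the bound $u\ge2\alpha N/(2+\alpha N)$ gives

$$-N\log(1-1/K^*)\le N\ell/u\le1.054(1+N/20)\le\log(n/2).$$

The last inequality holds at $N=8$ (where $1.48<1.50$) and at $N=30$ (where $2.64<2.74$), and hence between them by concavity. This proves (6).

By compactness, $r_1$ is bounded below by a positive constant near the face $x_1=0$. Equation (5) now excludes $x_{1,t}\to0$.

*Condition (B).* Only $N\ge31$ remains. Here we compare product 1 with its rivals. Appendix 2 proves that

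$$r_1(x)>r_j(x)\quad\text{for all }j\ne1\text{ and all }x\text{ with }x_1=0.\tag{7}$$

By compactness and (5), $x_{1,t}\to0$ would imply $x_{j,t}/x_{1,t}\to0$ for every $j\ne1$. The shares could not then sum to one. QED

*Proof of Theorem 2.* Since product 1 is best, $\lambda_{1j}\ge\lambda_{j1}$ at every sample size. Under (A), this gives $\underline N\le\overline N$.

Under (B), $\lambda_{ji}$ rises when the distribution of $\theta_j$ improves, and falls when that of $\theta_i$ improves. Hence $N_1=N_{21}$, $N_2=N_{12}$, and $N_j\le N_{1j}\le N_{12}\le N_{21}$ for $j\ne1$. This proves the final assertion, and again $\underline N\le\overline N$.

Under (C), (D), or (B) with $N\ge2$, we have $K^*\ge2$, an inequality equivalent to $N(1-\alpha)\ge1$. Then (2) gives $\lambda_{1j}>0$ for all $j\ne1$, so $N>\underline N$.

Thus the three cases are always exclusive and exhaustive. In case (iii) no product is stable, and Lemma 2(c) gives the conclusion.

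Now let $N<\overline N$, so that product 1 is stable. By Lemma 2(a) and (c), it is enough to show that $x_t$ converges almost surely. Where Lemma 3 applies, this follows from Lemma 2(b) with $i=1$ and $R$ empty.

The remaining cases are (A), and (B) with $N=1$. In both, $\lambda_{ji}<0$ whenever $j>i$. Under (A) this is the stability of product 1. Under (B) with $N=1$, it follows from $\lambda_{ji}\le\lambda_{ij}$ and

$$\lambda_{ij}+\lambda_{ji}=E\log\big(1-\alpha^2(2q_{ji}-1)^2\big)<0.$$

Along every path there is a first index $i$ with $\limsup x_{i,t}>0$. Lemma 2(b), with $R=\{j<i\}$ and $S=\{j>i\}$, shows that $x_t\to e_i$ almost surely on the event that this index is $i$. QED

## VI. WHEN RIVALS CROWD OUT THE BEST PRODUCT

The bound in (D) is close to the best possible.

THEOREM 3. Suppose $K>K^*\ge2$. There is a finite-state shock process satisfying Assumptions 1–3 with the following properties.

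(a) Product 1 is best and has the strictly highest mean payoff.

(b) $\lambda_{j1}<0<\lambda_{1j}$ for all $j\ne1$. Thus $\underline N<N<\overline N$, and product 1 would almost surely drive out any single rival.

(c) From every initial condition with positive shares, $x_{1,t}\to0$ with positive probability.

*Remark.* The proof is in Appendix 3. The rivals take turns being ahead of product 1. Between turns there is a recovery phase, just long enough for the other rivals to regain their losses. Product 1 recovers too, but a further short phase of bad luck leaves it slightly behind. When $K>K^*$, the turns are divided among so many rivals that none is ahead often enough to invade product 1 alone.

For example, let $\alpha=0.1$ and $N=20$, so that $K^*\approx11.4$. A stable best product always prevails in a market of ten products, but need not in a market of twelve. By (C), it prevails against any number of rivals if the shocks are independent across dates.

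## VII. CONCLUSION

Word of mouth can select the best of arbitrarily many products. With independent, ranked shocks and $\alpha\le1/10$, it does so exactly when it would select the best product over the runner-up. Persistent shocks can allow inferior products to exclude it jointly.

The classification is not complete for all parameters. We do not claim that $1/10$ is the best constant. For $K^*\ge2$, condition (D) and Theorem 3 leave the single value $K=\lfloor K^*\rfloor$ undecided, unless it equals two. Finally, diversity here means that the shares do not converge, and we have not determined which products survive in that regime.

## APPENDIX 1: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Put $d_j=\theta_i-\theta_j$.

(a) Restrict to the event that the idiosyncratic shock of $i$'s user is positive. By association,

$$W_i\ge\tfrac12\prod_{j\ne i,\ k_j\ge1}E\,\Phi\big(\sqrt{k_j}(d_j+|Z|)\big).$$

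If $d_j\ge0$, the factor for $j$ is at least $\Phi(d_j)\ge1-q_{ji}$. If $d_j<0$, replacing $|Z|$ by $Z$ shows that it is at least $\Phi(d_j\sqrt{k_j/(k_j+1)})\ge1-q_{ji}$.

(b) Let $m=n-h$ and $F(z)=\sum_jy_j\Phi(d_j+z)$. Let $\phi_h$ be the density of $Z/\sqrt h$. Product $i$ is chosen if its average exceeds all $m$ other individual payoffs, which has probability $\int F^m\phi_h$. Also $\int F\phi_N=1-s$, which settles the case $m=1$. For $m\ge2$, the Jensen and Cauchy–Schwarz inequalities give

$$(1-s)^m\le\Big(\int F^{m/2}\phi_N\Big)^2\le\int F^m\phi_h\int\frac{\phi_N^2}{\phi_h}=\frac N{\sqrt{h(2N-h)}}\int F^m\phi_h.$$

For the last claim, put $v=1-h/N=(m-1)/N$. If $s\le1/n$, then

$$(1-s)^{m-1}\ge(1+1/N)^{-Nv}\ge e^{-v}\ge\sqrt{(1-v)/(1+v)}.$$

Since $\sqrt{h(2N-h)}/N=\sqrt{1-v^2}$, the bound is at least $(1-s)(1-v)$. QED

*Proof of Lemma 2.* We begin with a standard construction. If $f$ is bounded with $\nu$-mean zero, Assumption 1 gives $|\Pi^tf|\le(1-\delta)^t\sup|f|$. Hence $h=\sum_{t\ge1}\Pi^tf$ is bounded, and

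$$\xi_{t+1}=f(\omega_{t+1})+h(\omega_{t+1})-h(\omega_t)\tag{8}$$

is a bounded martingale difference. In particular, the strong law holds for bounded functions of $\omega_t$ from every starting point.

(a) and (b). We may suppose that $S$ is nonempty. Fix $\epsilon>0$. We claim that there are $r,\pi>0$ such that, from any $\omega_0$ and any state with $x_i\ge\epsilon$,

$$\operatorname{Prob}\big(x_t(S)\to0\ \text{ or }\ x_t(R)>r\text{ for some }t\big)\ge\pi.\tag{9}$$

Choose $\eta>0$ with $\lambda_{ji}+\eta<0$ for all $j\in S$. Choose $r_0>0$ so that $\log\gamma_j(x,\theta)\le\log\gamma_j(e_i,\theta)+\eta$ whenever $1-x_i\le2r_0$.

By the strong law, there is an $M\ge0$ such that, with probability at least $1/2$ for the stationary chain, all partial sums of $\log\gamma_j(e_i,\theta_t)+\eta$ are at most $M$ for all $j\in S$. From any $\omega_0$, this event has probability at least $\delta/2$.

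Set $r_1=r_0e^{-M}$, and suppose $x_0(S)\le r_1$. On the event just described, if $x_t(R)$ never exceeds $r_0$, induction shows that $x_t(S)$ never exceeds $r_0$. The strong law then gives $x_t(S)\to0$.

It remains to reach such a state. Since $\lambda_{ji}<0$, there is a $\bar q<1/n$ such that $q_{ji}<\bar q$ has positive probability for each $j\in S$. By Assumption 3, the intersection $G$ of these events has $\nu(G)>0$.

Put $c=n(1-\bar q)/N-1>0$. If $x(R)=0$, Lemma 1(b) shows that a shock in $G$ raises $x_i$ by at least $\alpha c(x_i-x_i^n)$. By the Lipschitz property, there are $r\in(0,r_0]$ and $c'>0$ such that it raises $x_i$ by at least $c'$ whenever $x(R)\le r$ and $\epsilon\le x_i\le1-r_1$. A run of at most $\lceil1/c'\rceil$ such shocks therefore produces $x(S)\le r_1$ or $x(R)>r$. This proves (9), with $\pi=(\delta\nu(G))^{\lceil1/c'\rceil}\delta/2$.

Taking $R$ empty gives (a). For (b), fix $t_0$, and let $A$ be the event that $x_t(R)\le r$ for all $t\ge t_0$ but $x_t(S)\not\to0$. At any date $t\ge t_0$ with $x_{i,t}\ge\epsilon$, the conditional probability of $A$ is at most $1-\pi$. By Lévy's zero-one law, that conditional probability tends to one almost surely on $A$. Hence on $A$ there are almost surely only finitely many such dates. A union over $t_0$ and rational $\epsilon$ proves (b).

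(c) Almost surely, every point in the support of $\theta$ is a limit point of $\theta_t$. If $x_t\to x^*$, then $x^*$ must be a fixed point of (1) for every shock in that support.

Suppose $x^*$ is not a monopoly. By Assumption 2, there are $\theta,\theta'$ in the support such that $\theta'_j-\theta_j$ is not constant over the products in use. The products maximizing this difference have a strictly greater total choice probability under $\theta'$ than under $\theta$. Thus $x^*$ cannot be fixed under both.

It remains to exclude convergence to $e_i$ when $i$ is not stable. On that event $t^{-1}\log x_{j,t}\to\lambda_{ji}$, so we may suppose that no $\lambda_{ji}$ is positive. Then $J=\{j\ne i:\lambda_{ji}=0\}$ is nonempty. Let $y_t$ be the total share of the products with $\lambda_{ji}<0$. On the event in question, $\sum_ty_t<\infty$.

We use a zero-drift argument in the manner of Lamperti [1960]. For $j\in J$, apply (8) to $f_j=\log\gamma_j(e_i,\theta(\cdot))$, obtaining $h_j$ and $\xi_{j,t}$. The function $f_j+h_j$ is not almost surely constant, since $(I-\Pi)(f_j+h_j)=f_j$ is not. By Assumption 1, the conditional variance of $\xi_{j,t+1}$ is at least $\delta\operatorname{Var}_\nu(f_j+h_j)>0$. Consequently $E_te^{\xi_{j,t+1}}\ge1+2c$ for some constant $c>0$.

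Let $V_t=\max_{j\in J}[\log x_{j,t}+h_j(\omega_t)]$. For the index $j$ attaining the maximum, the Lipschitz property gives a constant $B$ with

$$V_{t+1}\ge V_t+\xi_{j,t+1}-B(e^{V_t}+y_t).$$

In a small enough neighborhood of $e_i$, it follows that $E_te^{V_{t+1}}\ge(1+c)e^{V_t}$. Hence

$$Y_t=V_t+(B/c)e^{V_t}+B\sum_{\tau<t}y_\tau,$$

started at any fixed date and stopped on leaving that neighborhood, is a submartingale with bounded increments.

A martingale with bounded increments almost surely either converges to a finite limit or has upper limit $+\infty$ [Durrett 2019, Theorem 4.3.1]. By the Doob decomposition, none of the stopped processes can tend to $-\infty$. But $x_t\to e_i$ would make one of them do so. QED

## APPENDIX 2: COMPARING GROWTH RATES

We prove (7) under (B), with $\alpha\le1/10$, $N\ge31$, and product 1 stable. In this range $K^*>14$, $\ell<0.106$, and $\beta\le N$. We repeatedly use

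$$\Phi(\rho z)\ge\frac{1+\rho}2\Phi(z)\qquad(0<\rho\le1,\ -\infty\le z\le\infty).\tag{10}$$

This is clear for $z\le0$, and follows from concavity for $z\ge0$.

Fix $j\ne1$ and $x$ with $x_1=0$, and let $y=x_j$. By (2), $\lambda_{1j}>0>\lambda_{j1}$. If $y=1$, then $r_1(x)=\lambda_{1j}>0=r_j(x)$, as required.

If $y<1$, then $\gamma_j(x,\theta)$ is strictly increasing in $\theta_j$ and does not depend on $\theta_1$. The distributions of $\theta_1$ and $\theta_j$ differ, since $\lambda_{1j}\ne\lambda_{j1}$. Let $\gamma_j'$ be $\gamma_j(x,\theta)$ with $\theta_j$ replaced by $\theta_1$. Independence and dominance give $r_j(x)<E\log\gamma'_j$. It therefore suffices to show that

$$E\log\gamma_1\ge E\log\gamma_j'.\tag{11}$$

There is equality when $y=0$. Suppose $y>0$, and condition on all common shocks except $\theta_1$ and $\theta_j$.

*Step 1: the two growth factors.* Draw a sample of $N$ players. Let $T(a)$ be the probability that it contains no user of $j$ and that $a+Z$ beats all its averages. Let $S(a)$ be the probability that it contains a user of $j$ and that $a+Z$ beats the averages of all products other than $j$. Both functions are nondecreasing, and $S>0$. With $a=\theta_1$ and $q=q_{j1}$, we claim that

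$$\frac{\gamma_1}{1-\alpha}\ge1+\beta T+0.85(1-q)\beta S,\qquad
\frac{\gamma_j'}{1-\alpha}\le1+\beta T+0.6\,\beta S.\tag{12}$$

Samples without $j$ contribute $\beta T$ to both expressions. In a sample with $m\ge1$ users of $j$, one observation of product 1 beats their average with probability $\Phi((\theta_1-\theta_j)\sqrt{m/(m+1)})$. By (10), this is at least $0.85(1-q)$. Association in that observation's noise gives the first inequality.

For the second, put $k=m+1$, and let $z$ be $a$ minus the highest average of the other products, with $z=\infty$ if there are none. The corresponding term in (1) is

$$\frac{\Phi(\sqrt kz)}k\le\frac2{k+\sqrt k}\Phi(z)\le0.6\,\Phi(z).$$

This proves (12).

*Step 2: changing the sample size by one.* For $0\le s\le y$, replace $j$ by two fictitious products. One has share $s$ and payoff $-\infty$, and the other has share $y-s$ and payoff $+\infty$. Let $T_M(a,s)$ be the probability that $a+Z$ beats all the averages in a sample of size $M$. Then

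$$T_N(a,0)=T(a),\qquad T_N(a,y)=T(a)+S(a),\qquad \frac{\partial T_N}{\partial s}=NT_{N-1}.$$

The last identity follows by differentiating the multinomial sum, in which no term containing the $+\infty$ product contributes.

Write $\psi_0=1$ and $\psi_k(z)=\Phi(\sqrt kz)$. For $k\ge1$,

$$0.85\,\psi_k\le\psi_{k-1}\le\psi_k+(1-\psi_k)/k.$$

This is immediate for $k=1$. For $k\ge2$, apply (10) at $\pm\sqrt kz$ with $\rho=\sqrt{1-1/k}$, noting that $(1+\rho)/2\ge\max\{0.85,\rho^2\}$.

A sample of size $N-1$ results from deleting a random observation from one of size $N$. Thus, with $z_l=a+Z-\theta_l$,

$$T_N=E\prod_l\psi_{k_l}(z_l),\qquad T_{N-1}=E\sum_{l:k_l\ge1}\frac{k_l}N\psi_{k_l-1}(z_l)\prod_{l'\ne l}\psi_{k_{l'}}(z_{l'}).$$

For numbers $p_l\in[0,1]$, the sum $\sum_l(1-p_l)\prod_{l'\ne l}p_{l'}$ is at most one. Hence

$$0.85\,T_N\le T_{N-1}\le T_N+1/N.$$

Because $\beta\le N$, the upper bound gives $\partial_s\log(1+\beta T_N)\le N$. Put $X=\beta S/(1+\beta T)$. Integrating the two bounds over $s$ yields

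$$\log(1+X(a))\le Ny,\qquad S(a)\ge0.85\,Ny\,T(a).\tag{13}$$

*Step 3: averaging.* Let $L(a)=\sup_{a'\le a}\log(1+X(a'))$. By the monotonicity of $S$, by (13), and by $X\le\beta$, respectively,

$$L(a)\le\beta S(a),\qquad L(a)\le Ny,\qquad L(a)\le K^*\ell.$$

Therefore

$$L\Big(\frac1X+0.85\Big)=\frac L{\beta S}+\frac{LT}S+0.85L\le1+\frac1{0.85}+0.85K^*\ell\le0.25K^*.$$

The last step uses $2.18/14+0.85(0.106)<0.25$. It follows that

$$\frac L{K^*}\le\frac{0.25X}{1+0.85X}\le\log\frac{1+0.85X}{1+0.6X}.$$

By (12) and concavity of the logarithm,

$$\log\gamma_1-\log\gamma_j'\ge(1-q)\log(1+0.85X)-\log(1+0.6X)\ge\Big(\frac1{K^*}-q\Big)L(\theta_1).$$

By independence, $E(q\mid\theta_1)$ is decreasing in $\theta_1$ and is unaffected by our conditioning on the other shocks. Since $L$ is nondecreasing, association and (2) give $E[qL]\le Eq\,EL\le EL/K^*$. This proves (11), and with it (7). QED

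## APPENDIX 3: PROOF OF THEOREM 3

Let $L=K-1$ be the number of rivals. The hypotheses imply $\ell\le u<L\ell$ and $N\ge2$.

*Step 1: a cycle of shocks.* Hold $\theta_1=0$. For each rival $j$, define a block of three phases, where $T$ is an integer and $M,\epsilon>0$.

| Phase | Length | $\theta_j$ | Other rivals |
|---|---|---|---|
| 1 | $T$ | $M$ | $-M$ |
| 2 | $T_2=\lceil\ell T/u\rceil$ | $-2M$ | $-M$ |
| 3 | $T_3=\lceil\epsilon T\rceil$ | $M$ | $M$ |

A cycle runs through the $L$ blocks in turn. Each rival is ahead of product 1 for the fraction

$$\varphi=\frac{T/L+T_3}{T+T_2+T_3}$$

of the cycle. Since $u<L\ell$, we can fix $\epsilon$ so that $\varphi<1/K^*$ for all large $T$.

*Step 2: tied products.* Consider at most $L$ products with equal common shocks and relative shares $y$. Let $P_i^r(y)$ be the probability of choosing $i$ from a sample of size $r$. For $r=1,2$, this equals $y_i$.

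For $r\ge3$, the ratio $P_i^r(y)/y_i$ extends continuously to $y_i=0$. There it is $r$ times the probability that one observation beats the averages formed from $r-1$ others. Conditional on the composition of those others, that probability is at least $1/r$, and it is $1/2$ when they all use the same product. The ratio therefore exceeds one at $y_i=0$.

By compactness, there are $m\in(0,1)$ and $\rho>0$ such that $P_i^r(y)\ge(1+\rho)y_i$ whenever $y_i\le m$ and $3\le r\le n$. Since also $P_i^r(y)\ge y_i^r$,

$$P_i^r(y)\ge\min\{y_i,m^n\}\qquad(1\le r\le n).\tag{14}$$

*Step 3: one block in a limiting system.* Let $M=\infty$ and $x_1=0$, with all rival shares positive. Define

$$D=-\log\min_{i\ne1}x_i.$$

Let $D$ and $D'$ denote its values before and after block $j$. Let $G$ be the sum of $\log\gamma_1$ over the block. We claim that, with $\rho'=\log(1+\alpha\rho)$ and a constant $B$ depending only on $\alpha,N,K$,

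$$D'\le\max\{D+B-\rho'T_3,\ B\},\qquad G\le\min\{B(1+D)-\ell T_3,\ 2uT\}.\tag{15}$$

In phase 1, $x_j$ follows the map $H(v)=(1-\alpha)v+\alpha[1-(1-v)^n]$. In phase 2, $1-x_j$ follows the same map. The increase in $z=\log[v/(1-v)]$ under $H$ extends to a smooth positive function of $v\in[0,1]$, equal to $u$ at zero and $\ell$ at one.

Put $\chi(z)=z/u$ for $z\le0$ and $\chi(z)=z/\ell$ for $z\ge0$. Each application of $H$ raises $\chi$ by $1+O(e^{-|z|})$. Since it raises $z$ by at least a fixed amount, these errors have a uniformly bounded sum along any orbit.

Up to a bounded error, the log odds $z$ of product $j$ therefore move as follows. They first rise for time $T$, at speed $u$ while negative and $\ell$ while positive. They then fall for time $\ell T/u$, at speed $u$ while positive and $\ell$ while negative. These two motions send $z$ to

$$\begin{cases}z,&z\ge0,\\ \ell^2z/u^2,&-uT\le z<0,\\ z+(u-\ell^2/u)T,&z<-uT.\end{cases}$$

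Each value lies between $z$ and zero. Thus, over phases 1 and 2 together, $x_j$ and $1-x_j$ each fall by at most a constant factor.

In both phases, the relative shares $y$ of the other rivals move each period to a convex combination of $P^1(y),\dots,P^n(y)$. By (14), they too fall by at most a constant factor in total. So $D$ rises by at most a constant. In each period of phase 3, a rival's share $x_i$ becomes at least $\min\{e^{\rho'}x_i,m^n\}$. This gives the first bound in (15).

In phase 1, $\log\gamma_1\le-\ell+\beta(1-x_j)$. The log odds of $j$ start at or above $-D$ and rise by at least a fixed amount each period. Hence the sum of $1-x_j$ over that phase is $O(1+D)$. Phase 2 contributes $uT_2\le\ell T+u$ to $G$, and phase 3 contributes $-\ell T_3$. Also $G\le u(T+T_2)\le2uT$. This proves (15).

Choose $\kappa\ge B$ with $\kappa\rho'\epsilon>2u$. By (15),

$$G+\kappa(D'-D)\le\max\{2uT+\kappa B-\kappa\rho'T_3,\ B+\kappa B-\ell T_3\}.$$

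Fix $T$ so large that this is at most $-2$ and $\varphi<1/K^*$.

*Step 4: finite shocks.* For states with all shares positive, put

$$U=\log x_1+\kappa D.$$

This is an average Lyapunov function of the kind used by Hening and Nguyen [2018] and Benaïm and Schreiber [2019].

As $M\to\infty$, the growth factors converge uniformly in $x$. Compare a block starting at $x$ with the limiting block starting at $(0,x_2,\dots,x_K)/(1-x_1)$. For large $M$ and small $x_1$, every product's sum of log growth factors is uniformly close in the two blocks. So is the change in $D$, because it depends only on those sums and the rivals' initial relative shares, and is 1-Lipschitz in the sums.

Hence there is an $\epsilon_0>0$ such that, for all large $M$, every block starting with $x_1\le\epsilon_0$ lowers $U$ by at least one.

*Step 5: the Markov chain.* Take as states the positions in the cycle, together with $K$ extra states having shocks $2Me_1,\dots,2Me_K$. With probability $1-\eta$ the chain advances one position, or moves from an extra state to the first position. With probability $\eta$ it jumps to a uniformly chosen state.

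All transitions are positive, so Assumption 1 holds. The extra states ensure Assumptions 2 and 3, since no payoff difference exceeds $2M$.

As $\eta\to0$, the stationary distribution tends to the uniform distribution on the cycle. For large $M$ and small $\eta$, $\lambda_{j1}$ is therefore close to $(\varphi K^*-1)\ell<0$. Together with (2) and Theorem 2(A), this proves (b).

On the cycle, $\theta_1-\theta_j$ equals $-M$ with frequency close to $\varphi<1/2$, and otherwise equals $M$ or $2M$. On the extra states, which are equally likely, its distribution is symmetric. This proves (a).

For (c), divide time into excursions from the first position back to itself. These are i.i.d., with lengths $\tau_1,\tau_2,\dots$. In one period $U$ changes by at most $b=(1+\kappa)u$. Let $\zeta_k=-1$ if excursion $k$ follows the cycle exactly, and $\zeta_k=b\tau_k$ otherwise.

As $\eta\to0$, the probability of the second case vanishes. Meanwhile $E\tau_k^2$ stays bounded, because from any state the chain reaches the first position within one cycle length with probability at least $1/2$. Thus $E\zeta_k<0$ for small $\eta$.

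By the strong law, $\zeta_1+\dots+\zeta_k+b\tau_{k+1}\to-\infty$. For some $B'$, this sequence stays below $B'$ for all $k\ge0$ with positive probability. On that event, if $U\le\log\epsilon_0-B'$ when the first excursion starts, induction shows that $U$ stays below $\log\epsilon_0$ and tends to $-\infty$. Since $\log x_1\le U$, product 1 dies out.

Finally, such a start can be reached from any initial condition. Repeat the phase 3 shock. For large $M$, product 1 wins a mixed sample with probability at most $\Phi(-M/\sqrt2)\le1/(2n)$. Its share then falls by at least $\alpha(x_1-x_1^n)/2$ each period, and so tends to zero. Once $x_1$ is small, Step 2 and continuity show that every rival with share below $m/2$ grows. Hence $D$ stays bounded and $U\to-\infty$. A long enough run of this shock, followed by a move to the first position, has positive probability. QED
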